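# The Number of Inequality Constraints Needed to Destroy Equilibrium in a Class of Multi-Leader-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Fukushima showed that strongly monotone leaders who exchange bilinear payments with one follower have a unique equilibrium, provided that the follower solves a strictly convex quadratic program with equality constraints only. We fix the leaders and ask for the least number $\kappa$ of linear inequality constraints with which some such follower leaves the game without an equilibrium. We consider unconstrained leaders whose payment matrices have full row rank and together span a space of dimension $m\ge2$. One inequality is enough unless every leader can act on the whole space and all leaders have the same marginal cost at identical strategies. For leaders with this property, a condition on cycles of length at most $2^k$ ensures an equilibrium against every follower with $k$ inequalities. For quadratic leaders, we determine exactly when $\kappa=1$ and when $\kappa=\infty$. In the remaining quadratic cases, if $m\ge3$, then $\kappa$ lies between $\log_2(1+1/\sigma)$ and $8\log_2(1+1/\sigma)+16$, where $\sigma$ measures the skew-symmetric part of the leaders' interaction. We also give an instance of Hu and Fukushima's electricity market that has no equilibrium once the dispatch must be nonnegative.

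**keywords:** Multi-leader-follower game · variational inequality · cyclic monotonicity · extended formulation · electricity market model

**AMS Subject Classification:** 90C33, 91A10, 91A65

## 1 Introduction

In a multi-leader-follower game, several leaders move simultaneously, and each anticipates the reaction of a lower-level player. Such games are a standard model of electricity markets. The reaction usually makes the leaders' problems nonconvex, and very small examples have no equilibrium [2].

Hu and Fukushima [1] identified a class in which this difficulty disappears. Each leader's cost contains a bilinear payment, which enters the follower's cost with the opposite sign. The follower solves a strictly convex quadratic program with equality constraints. If the remaining parts of the leaders' costs are strongly monotone, the game reduces to a variational inequality (VI) with a unique solution. In Remark 5.2 of [1], they observe that the method does not cover inequality constraints in the follower's problem, and they suggest a heuristic for that case.

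Several existence theorems allow such constraints. Sherali [3] and DeMiguel and Xu [4] treat single-product Cournot models under conditions on demand and costs. Kulkarni and Shanbhag [5] require a potential, and a dependence on the follower that is common to all leaders. Herty, Steffensen and Thünen [6] treat a follower with a diagonal Hessian and lower bounds, again with a common term in the leaders' costs. When the leaders interact only through the follower, the game of [1] can be read as a Cournot oligopoly. For identical convex costs, existence under general demand is due to McManus [7] and Roberts and Sonnenschein [8] for one product, and to Armstrong and Vickers [9] for several. Novshek [10] showed that it can fail for different costs. To our knowledge, no earlier result relates existence to the *number* of the follower's constraints.

In this paper, we regard the theorem of [1] as the case $k=0$ of the following question. *Given the leaders, for which $k$ does an equilibrium exist against every follower with $k$ inequality constraints?* Let $\kappa$ be the first $k$ for which it does not. We assume that the leaders are unconstrained and strongly monotone, and that their payment matrices have full row rank and together span a space of dimension $m\ge2$. We prove the following.

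- Unless the leaders satisfy a strong symmetry condition, $\kappa=1$ (Theorem 3.1).
- Under that condition, an inequality on cycles of length at most $2^k$ gives $\kappa>k$ (Theorem 4.1). No potential and no convexity of the leaders' reduced problems is required.
- For quadratic leaders, the cases $\kappa=1$ and $\kappa=\infty$ have explicit matrix characterizations. For $m\ge3$, all other values of $\kappa$ are determined up to absolute constants by the logarithm of a single number (Theorem 5.1).

In particular, $\kappa$ takes arbitrarily large finite values, even for two leaders and $m=3$.

The proofs borrow several ideas. The function $h$ in Section 4 comes from the objective that identical Cournot firms jointly maximize [9, 11]. Our cycle condition is related to cyclic monotonicity of finite order [12] and, for quadratic leaders, to the interpolation inequalities for smooth convex functions [13]. The lower bound on $\kappa$ counts active sets, much as Goemans [14] counts faces. The upper bound uses the folding construction of Ben-Tal and Nemirovski [15], see also [16], and the disjunctive formulation of Balas [17].

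The paper is organized as follows. Section 2 describes the game. Section 3 treats a single inequality, and Section 4 proves the existence theorem. Section 5 deals with quadratic leaders. Section 6 returns to the electricity market of [1], and Section 7 lists what remains open.

## 2 Preliminaries

We write $a\cdot b$ for the inner product and $t_+=\max\{t,0\}$.

### 2.1 Multi-Leader-Follower Games with Bilinear Payments

There are $N\ge2$ leaders and one follower.

**Leader $\nu$'s Problem** $(\nu=1,\dots,N)$.
$$\underset{x^\nu\in\mathbb R^{n_\nu}}{\text{minimize}}\quad \omega_\nu(x^\nu,x^{-\nu})+(x^\nu)^TD_\nu y .$$

**Follower's Problem.**
$$\underset{y,\,v}{\text{minimize}}\quad \psi(y,v)-\sum_{\nu=1}^N (x^\nu)^TD_\nu y\qquad\text{subject to}\quad (y,v)\in\mathcal Y .$$

Here $y\in\mathbb R^m$, and $v$ collects any number of further variables that carry no payment. In the notation of [1], they correspond to zero columns of $D_\nu$. The function $\psi$ is strictly convex and quadratic. The set $\mathcal Y$ is nonempty and is defined by any number of linear equations and by $k$ linear inequalities. We call $(\psi,\mathcal Y)$ a *follower with $k$ inequalities*.

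In Sections 2–5 we make two assumptions.

**(A1)** The functions $\omega_\nu$ are $C^2$, and the mapping $(\nabla_{x^\nu}\omega_\nu)_{\nu=1}^N$ is strongly monotone.

**(A2)** Each $D_\nu$ has full row rank $n_\nu\ge1$. The ranges $V_\nu$ of the matrices $D_\nu^T$ together span $\mathbb R^m$, and $m\ge2$.

Assumption (A1) is the hypothesis of [1, Theorem 4.2]. The spanning requirement is a normalization, since components of $y$ orthogonal to every $V_\nu$ can be moved into $v$.

We use $z^\nu=D_\nu^Tx^\nu\in V_\nu$ as leader $\nu$'s strategy and put $s=\sum_\nu z^\nu$. Let $F_\nu(z)\in V_\nu$ be the gradient of $\omega_\nu$ with respect to $z^\nu$. Then $F=(F_\nu)_\nu$ is strongly monotone, with modulus $\mu>0$, say. The follower has a unique response, which depends only on $s$. We denote its $y$-part by $y(s)$.

**Definition 2.1.** *A tuple $z$ is a leader-follower (L/F) Nash equilibrium iff, for each $\nu$, the vector $z^\nu$ minimizes $\omega_\nu(z)+z^\nu\cdot y(s)$ over $V_\nu$ with $z^{-\nu}$ fixed.*

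**Definition 2.2.** *For given leaders, $\kappa$ is the least $k$ such that the game has no L/F Nash equilibrium for some follower with $k$ inequalities. If there is no such $k$, then $\kappa=\infty$.*

### 2.2 Variational Inequality

The problem VI$(S,H)$ is to find $s^*\in S$ with $H(s^*)\cdot(s-s^*)\ge0$ for all $s\in S$. We use the following fact repeatedly [18, Theorem 2.3.3].

**Proposition 2.1.** *If $S$ is nonempty, closed and convex, and $H$ is continuous and strongly monotone on $S$, then VI$(S,H)$ has a unique solution.*

Let $\Pi_\nu$ be the orthogonal projection onto $V_\nu$. The next proposition restates the results of [1, Sections 3 and 4].

**Proposition 2.2.** *A follower without inequalities has a response $y(s)=r+Qs$, with $Q$ symmetric and positive semidefinite. For any response of this form, the gradients*
$$g_\nu(z)=F_\nu(z)+\Pi_\nu(r+Qs+Qz^\nu)\tag{1}$$
*of the leaders' costs form a strongly monotone mapping with modulus $\mu$. Its unique zero is the unique L/F Nash equilibrium. In particular, $\kappa\ge1$.*

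The monotonicity holds because the linear part added to $F$ has the quadratic form $s^TQs+\sum_\nu (z^\nu)^TQz^\nu\ge0$.

## 3 Followers with One Inequality Constraint

For $y\in\mathbb R^m$ and a symmetric positive definite matrix $Q$, let $z(y,Q)$ be the unique solution of
$$F_\nu(z)+\Pi_\nu(y+Qz^\nu)=0,\qquad \nu=1,\dots,N.\tag{2}$$

**Lemma 3.1.** *Suppose that, for some $(\bar y,Q)$, two components of $\bar z=z(\bar y,Q)$ are nonzero and are not positive multiples of each other. Then $\kappa=1$.*

*Proof.* Choose a unit vector $n$ whose inner products with these two components have strictly opposite signs. Let $\bar s=\sum_\nu\bar z^\nu$ and $\tau>0$. Consider the two affine responses
$$y_0(s)=\bar y+Q(s-\bar s),\qquad y_1(s)=y_0(s)+\tau\, nn^T(s-\bar s).$$
By (2), the equilibrium for $y_0$ is $\bar z$. Let $\hat z$ be the equilibrium for $y_1$, and let $\hat s$ be its sum. Replacing $n$ by $-n$ does not change $y_1$, so we may assume $n\cdot(\hat s-\bar s)\le0$.

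Now take the follower with the single constraint $v\ge0$, where $v\in\mathbb R$, and with
$$\psi(y,v)=\tfrac12(y-\bar y-vn)^TQ^{-1}(y-\bar y-vn)+\frac{v^2}{2\tau}+\bar s\cdot y .$$
His response is $y(s)=y_0(s)+\tau\,(n\cdot(s-\bar s))_+\,n$.

Suppose that $z$ is an equilibrium. If $n\cdot(s-\bar s)<0$, then $z$ is a zero of (1) for $y_0$, so $z=\bar z$, which is impossible. If $n\cdot(s-\bar s)>0$, then likewise $z=\hat z$, which is also impossible. Hence $n\cdot(s-\bar s)=0$.

Let $g$ be the mapping (1) for $y_0$. The directional derivatives of the leaders' costs at $z$ are nonnegative, that is,
$$g_\nu(z)\cdot d+\tau\,(n\cdot z^\nu)(n\cdot d)_+\ge0\qquad\text{for all } d\in V_\nu .\tag{3}$$
Taking $d=-g_\nu(z)$ gives $\|g(z)\|\le\tau\|z\|$. Since $g(\bar z)=0$, it follows that $\mu\|z-\bar z\|\le\tau\|z\|$. Thus, if $\tau$ is small enough, then $n\cdot z^\nu<0$ for one of the two leaders, whichever sign of $n$ was chosen. For this leader, adding (3) for $d=z^\nu$ and $d=-z^\nu$ gives $\tau(n\cdot z^\nu)|n\cdot z^\nu|\ge0$, a contradiction. □

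**Definition 3.1.** *The leaders agree on the diagonal iff $V_\nu=\mathbb R^m$ for all $\nu$ and*
$$F_1(a,\dots,a)=\dots=F_N(a,\dots,a)\qquad\text{for all } a\in\mathbb R^m.$$

**Theorem 3.1.** *Under (A1) and (A2), if the leaders do not agree on the diagonal, then $\kappa=1$.*

*Proof.* Suppose $\kappa>1$. By Lemma 3.1, the nonzero components of every $z(y,Q)$ are positive multiples of one another.

Take $a\in\mathbb R^m$ such that all components of $b=(\Pi_\nu a)_\nu$ are nonzero. Such vectors $a$ are dense. For $z=z(-ta,tI)$, equation (2) reads $F(z)+t(z-b)=0$. Monotonicity gives $\|z-b\|\le\|F(b)\|/t$. Letting $t\to\infty$, we see that the vectors $\Pi_\nu a$ are positive multiples of one another. By density, $V_\nu\subseteq V_{\nu'}$ for all $\nu,\nu'$. Hence every $V_\nu$ equals $\mathbb R^m$.

Next, fix $a\ne0$ and a symmetric positive definite matrix $Q$. For $t>0$, let $z$ solve the VI with the mapping $(F_\nu(z)+tQz^\nu)_\nu$ on the affine set $\{z:\sum_\nu z^\nu=Na\}$. At this solution all $N$ components of the mapping are equal. If we denote their value by $-y$, then $z=z(y,tQ)$. Therefore $z^\nu=\lambda_\nu a$ with $\lambda_\nu\ge0$ and $\sum_\nu\lambda_\nu=N$, and
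$$F_\nu(z)-F_{\nu'}(z)=-t(\lambda_\nu-\lambda_{\nu'})\,Qa .$$
The left side stays bounded as $t\to\infty$, so each $\lambda_\nu$ tends to $1$. In the limit, $F_\nu(a,\dots,a)-F_{\nu'}(a,\dots,a)$ is a multiple of $Qa$. Since $Q$ is arbitrary and $m\ge2$, this difference is zero. The case $a=0$ follows by continuity. □

## 4 Existence of L/F Nash Equilibrium with Several Inequality Constraints

Throughout this section, the leaders agree on the diagonal. Let $z_s=(s/N,\dots,s/N)$ and $G(s)=F_\nu(z_s)$. The mapping $G$ is strongly monotone, because
$$(G(s)-G(s'))\cdot(s-s')=(F(z_s)-F(z_{s'}))\cdot(z_s-z_{s'}).$$
Suppose that leader $\nu$ alone deviates from $z_s$ and thereby moves the sum to $p$. We denote the resulting change in $\omega_\nu$ by
$$E_\nu(s,p)=\omega_\nu(s/N+p-s,\;z_s^{-\nu})-\omega_\nu(z_s).$$

**Definition 4.1.** *Condition $(C_L)$ holds iff*
$$\sum_{j=1}^{\ell}\big[E_{\nu_j}(s_j,p_j)+G(s_{j+1})\cdot(s_{j+1}-p_j)\big]\ge0\tag{4}$$
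*for all $\ell\le L$, all leaders $\nu_j$ and all $s_j,p_j\in\mathbb R^m$, where $s_{\ell+1}=s_1$.*

This condition involves the leaders only. Now fix a follower with $k$ inequalities, and define
$$f(s)=\max_{(y,v)\in\mathcal Y}\{s\cdot y-\psi(y,v)\},\qquad h(s)=\frac{s\cdot y(s)+(N-1)f(s)}{N}.$$

**Lemma 4.1.** *(a) The space $\mathbb R^m$ is covered by at most $2^k$ nonempty closed convex polyhedra $S_I$, on each of which $h$ coincides with a convex quadratic function $h_I$.*

*(b) If one leader deviates from $z_s$ and moves the sum to $p$, then his payment changes by at least $h(p)-h(s)$.*

*Proof.* (a) For a subset $I$ of the inequalities, let $S_I$ be the set of $s$ for which the follower's Karush–Kuhn–Tucker system has a solution with the constraints in $I$ active and the multipliers of the other inequalities equal to zero. This set is a projection of a polyhedron, and these sets cover $\mathbb R^m$. We discard the empty ones.

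On $S_I$, the response and the value $f$ are those of the follower who treats the constraints in $I$ as equations and ignores the other inequalities. Thus $y(s)=r_I+Q_Is$ there, and $f$ coincides with a quadratic function whose Hessian is $Q_I\succeq0$. So $h_I$ has the Hessian $(N+1)Q_I/N$.

(b) With $d=p-s$, the change in payment is
$$(s/N+d)\cdot y(p)-(s/N)\cdot y(s)=h(p)-h(s)+\frac{N-1}{N}\big[f(s)-f(p)+d\cdot y(p)\big].$$
The bracket is nonnegative, because $f$ is convex and $y(p)$ is a subgradient of $f$ at $p$. □

**Theorem 4.1.** *Suppose that (A1) and (A2) hold, the leaders agree on the diagonal, and $(C_{2^k})$ holds. Then $\kappa>k$. More precisely, for any follower with $k$ inequalities, let $s_I$ solve VI$(S_I,\,G+\nabla h_I)$. Then at least one of the tuples $z_{s_I}$ is a L/F Nash equilibrium.*

*Proof.* Each $s_I$ exists by Proposition 2.1. Suppose that no $z_{s_I}$ is an equilibrium. By Lemma 4.1(b), for each $I$ there are a leader $\nu$ and a point $p$ with
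$$E_\nu(s_I,p)+h(p)-h(s_I)<0 .$$
Choose $I'$ with $p\in S_{I'}$. The convexity of $h_{I'}$ and the VI for $s_{I'}$ give
$$h(p)\ge h(s_{I'})+\nabla h_{I'}(s_{I'})\cdot(p-s_{I'})\ge h(s_{I'})+G(s_{I'})\cdot(s_{I'}-p).$$
Consequently,
$$E_\nu(s_I,p)+G(s_{I'})\cdot(s_{I'}-p)<h(s_I)-h(s_{I'}).$$
The map $I\mapsto I'$ has a cycle of length at most $2^k$. Summing the last inequality over this cycle contradicts (4). □

**Remark 4.1.** The existence statement also holds when all leaders are restricted to one nonempty closed convex set $X$. It suffices to replace $S_I$ by $S_I\cap NX$ and to discard empty sets, since a feasible deviation from a feasible $z_s$ has $p\in NX$.

**Corollary 4.1.** *Suppose that (A1) and (A2) hold and each $\omega_\nu$ depends on $z^\nu$ only. If all $V_\nu$ equal $\mathbb R^m$ and the functions $\omega_\nu$ differ by constants, then $\kappa=\infty$. Otherwise $\kappa=1$.*

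*Proof.* The second case follows from Theorem 3.1. In the first case, let $W(s)=N\omega_1(s/N)$, so that $\nabla W=G$. Convexity gives $E_\nu(s,p)\ge W(p)-W(s)$ and $G(s')\cdot(s'-p)\ge W(s')-W(p)$. The $j$th term of (4) is therefore at least $W(s_{j+1})-W(s_j)$, and $(C_L)$ holds for every $L$. □

The existence half of this corollary is essentially the result of [9]. The corollary shows that intermediate values of $\kappa$ require direct interaction among the leaders.

## 5 Multi-Leader-Follower Games with Quadratic Leaders

In this section the functions $\omega_\nu$ are quadratic. Until Theorem 5.1, we also assume that the leaders agree on the diagonal. Write
$$G(s)=G(0)+Ts,\qquad T=T_0+A,$$
where $T_0$ is symmetric positive definite and $A$ is skew-symmetric. Let $J_\nu\succ0$ be the Hessian of $\omega_\nu$ with respect to $z^\nu$, and put
$$R_\nu=T_0-T^TJ_\nu^{-1}T .$$
When all $R_\nu$ are positive semidefinite, we define
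$$\sigma=\max_{\nu,\nu'}\ \sup\{a^TAb:\ a^TR_\nu a\le1,\ b^TR_{\nu'}b\le1\}\in[0,\infty].$$
Thus $\sigma=0$ iff $A=0$. If all $R_\nu$ are positive definite, then $\sigma$ is the largest of the spectral norms $\|R_\nu^{-1/2}AR_{\nu'}^{-1/2}\|$.

For $s,s'\in\mathbb R^m$ and $\Delta=s'-s$, define
$$\varphi_s(u)=(Ts)\cdot u-\tfrac12s^TT_0s,\qquad c_\nu(s,s')=\tfrac12\Delta^TR_\nu\Delta+\Delta^TAs .$$
Completing the square gives
$$\min_d\big\{(Ts)\cdot d+\tfrac12d^TJ_\nu d-\varphi_{s'}(s+d)\big\}+\varphi_s(s)=c_\nu(s,s').\tag{5}$$

### 5.1 The Cycle Condition

**Lemma 5.1.** *Let all $R_\nu$ be positive semidefinite. Then $(C_2)$ holds. If $\sigma$ is finite and $\sigma(L-1)\le1$, then $(C_L)$ holds.*

*Proof.* We have $E_\nu(s,s+d)=G(s)\cdot d+\frac12d^TJ_\nu d$. By (5), the $j$th term of (4) is at least
$$c_{\nu_j}(s_j,s_{j+1})+G(0)\cdot\Delta_j+\varphi_{s_{j+1}}(s_{j+1})-\varphi_{s_j}(s_j),$$
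where $\Delta_j=s_{j+1}-s_j$. Everything except $c_{\nu_j}$ cancels around the cycle. Put $t_j=(\Delta_j^TR_{\nu_j}\Delta_j)^{1/2}$. Since $\sum_j\Delta_j=0$, the sum in (4) is at least
$$\tfrac12\sum_jt_j^2+\sum_{i<j}\Delta_j^TA\Delta_i .$$
For $\ell\le2$, the second sum vanishes. In general, its absolute value is at most $\sigma\sum_{i<j}t_it_j\le\frac12\sigma(\ell-1)\sum_jt_j^2$. □

### 5.2 Construction of Followers without Equilibrium

We first build ordinary Nash games without equilibria, and then imitate them with followers. Let $\tilde\omega_\nu$ be the homogeneous quadratic part of $\omega_\nu$. For a function $\Phi$ on $\mathbb R^m$, let $\Gamma(\Phi)$ be the game in which player $\nu$ chooses $\xi^\nu\in\mathbb R^m$ to minimize
$$\tilde\omega_\nu(\xi)-\Phi(u),\qquad u=\textstyle\sum_{\nu'}\xi^{\nu'} .$$
We call a nonempty finite set $U\subset\mathbb R^m$ *unstable* iff, for each $s\in U$, there are $s'\in U$ and $\nu$ with $c_\nu(s,s')<0$. We write $\Phi_U=\max_{s\in U}\varphi_s$.

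**Lemma 5.2.** *If $U$ is unstable, then $\Gamma(\Phi_U)$ has no Nash equilibrium. The same is true of $\Gamma(\max\{\Phi_U(u)+b_0,\ e\cdot u\})$, for any $e\in\mathbb R^m$ and all sufficiently large $b_0$.*

*Proof.* In both cases $\Phi$ is a maximum of affine functions. Let $\xi$ be an equilibrium, and consider an affine function with gradient $a$ that attains the maximum at $u$. Replacing $\Phi$ by this function can only raise the costs, and it leaves them unchanged at $\xi$. So $\xi$ is also an equilibrium of the modified game, whose first-order conditions are $F_\nu(\xi)-F_\nu(0)=a$ for all $\nu$. Their unique solution is $\xi=z_{T^{-1}a}$.

For large $b_0$, the function $e\cdot u$ does not attain the maximum at $u=T^{-1}e$. Hence $a=Ts$ and $\xi=z_s$ for some $s\in U$. Choose $s'\in U$ and $\nu$ with $c_\nu(s,s')<0$. By (5), player $\nu$ has a deviation that lowers his cost by at least $-c_\nu(s,s')$, a contradiction. □

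Fix $e\in\mathbb R^m$. We say that a function $\chi$ has *size $k$ relative to $e$* iff it has a representation
$$\chi(u)=\max\{a(v)\cdot u-\beta(v):\ v\in C,\ \lambda(v)=1\}$$
with the following properties:

- $C\ne\{0\}$ is a cone defined by homogeneous linear equations and $k$ homogeneous linear inequalities.
- The maps $a,\beta,\lambda$ are linear, and $\lambda>0$ on $C\setminus\{0\}$.
- There is $\theta>0$ with $e\cdot a(v)=-\theta\lambda(v)$ on $C$.

For example, $\chi(u)=n\cdot u$ has size one if $n\cdot e<0$.

**Lemma 5.3.** *Let $\Phi(u)=c\cdot u+\sum_i\chi_i(u)_+$, where the functions $\chi_i$ have sizes $k_i$ relative to the same vector $e$. If $\Gamma(\Phi)$ has no Nash equilibrium, then $\kappa\le\sum_ik_i$.*

*Proof.* For a large number $M$, consider the follower with
$$\psi=NM\,e\cdot y+\frac1M\sum_i\Big[\frac{\theta_i}{2}\lambda_i(v_i)^2+\beta_i(v_i)+\frac{\|v_i\|^2}{2M}\Big]$$
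and the constraints
$$v_i\in C_i,\qquad y=-c-G(NMe)+\frac1M\sum_ia_i(v_i).$$
He has $\sum_ik_i$ inequalities. Adding the squared residual of the last equation to $\psi$ makes it strictly convex without changing the problem.

Write $z^\nu=Me+\xi^\nu$, so that $s=NMe+u$. The follower's problem separates into one problem for each $i$. Dropping this index, he minimizes
$$\tfrac12\lambda^2\big(\theta+\|\hat v\|^2/M\big)-\lambda\,\big(a(\hat v)\cdot u-\beta(\hat v)\big)$$
over $v=\lambda\hat v$, where $\lambda\ge0$ and $\hat v$ ranges over the compact set $\{\hat v\in C:\lambda(\hat v)=1\}$. Let $K$ bound $\|\hat v\|^2$ on this set. At the optimum,
$$\lambda=\frac{(a(\hat v)\cdot u-\beta(\hat v))_+}{\theta+\|\hat v\|^2/M},$$
and the value is $-\frac12\lambda^2(\theta+\|\hat v\|^2/M)$. Comparing this value with the one obtained from a maximizer in the definition of $\chi(u)$, we get
$$\frac{\chi(u)_+}{\theta+K/M}\le\lambda\le\frac{\chi(u)_+}{\theta}.\tag{6}$$

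The gradient of $\omega_\nu$ with respect to $z^\nu$ at $(Me,\dots,Me)$ is $G(NMe)$. Hence, up to terms that do not depend on $\xi^\nu$, leader $\nu$'s cost is
$$\tilde\omega_\nu(\xi)-c\cdot u-\sum_i\theta_i\lambda_i(v_i)+\frac1M\,\xi^\nu\cdot\sum_ia_i(v_i).$$
By (6), this differs from his cost in $\Gamma(\Phi)$ by at most $K'(1+\|\xi\|^2)/M$, with $K'$ independent of $M$ and $\xi$.

Suppose that an L/F Nash equilibrium $\xi$ exists for every large $M$. For $t\in(0,1)$, no leader gains by replacing $\xi^\nu$ with $(1-t)\xi^\nu$. We add these $N$ inequalities and use the strong monotonicity of $F$ and the Lipschitz continuity of $\Phi$. This gives
$$t\mu\|\xi\|^2\le K''\big(t^2\|\xi\|^2+t\|\xi\|+(1+\|\xi\|^2)/M\big)$$
with $K''$ independent of $t$, $M$ and $\xi$. Fixing a small $t$, we see that the equilibria are bounded as $M\to\infty$. Any cluster point is a Nash equilibrium of $\Gamma(\Phi)$, a contradiction. □

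The next lemma is a standard application of folding [15, 16].

**Lemma 5.4.** *For $n=2^p$, the polygon $P_n=\operatorname{conv}\{(i,i^2):i=-n,\dots,n\}$ is an affine image of a polytope defined by $2p+4$ inequalities.*

*Proof.* Let $P_n^+=\operatorname{conv}\{(i,i^2):i=0,\dots,n\}$. The segment $P_1^+$ needs two inequalities. The formula
$$P_n=\{(x,w):\ -x'\le x\le x'\ \text{ for some }(x',w)\in P_n^+\}$$
adds two more. The substitution $i\mapsto i+n$ shows that $P_{2n}^+$ is an affine image of $P_n$. The claim follows by induction. □

### 5.3 The Value of $\kappa$

**Theorem 5.1.** *Suppose that (A1) and (A2) hold and the functions $\omega_\nu$ are quadratic.*

*(a) We have $\kappa=1$ if and only if the leaders do not agree on the diagonal, or they agree and some $R_\nu$ is not positive semidefinite.*

*(b) We have $\kappa=\infty$ if and only if the leaders agree on the diagonal, all $R_\nu$ are positive semidefinite, and $A=0$.*

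*(c) In all other cases, $\kappa>\log_2(1+1/\sigma)$. If moreover $m\ge3$, then*
$$\log_2(1+1/\sigma)<\kappa\le8\log_2(1+1/\sigma)+16 .$$

*Proof.* By Theorem 3.1, we may assume that the leaders agree on the diagonal.

*Step 1: some $R_\nu$ is not positive semidefinite.* Choose $a$ with $a^TR_\nu a<0$. The set $U=\{a,-a\}$ is unstable, since $c_\nu(\pm a,\mp a)=2a^TR_\nu a$. Up to a constant,
$$\Phi_U(u)=|Ta\cdot u|=(2Ta\cdot u)_+-Ta\cdot u.$$
Lemmas 5.2 and 5.3, with $e=-Ta$, give $\kappa=1$.

*Step 2: lower bounds.* From now on, all $R_\nu$ are positive semidefinite. By Lemma 5.1 and Theorem 4.1, we have $\kappa>1$, and $\kappa>k$ whenever $2^k\le1+1/\sigma$. This proves (a), the "if" part of (b), and the lower bound in (c).

*Step 3: $A\ne0$ and $m\ge3$.* Let $p\ge0$ be the least integer with $2^{p+1}\sigma>1$, and put $n=2^p$. Then $p\le\log_2(1+1/\sigma)$. By the definition of $\sigma$, there are $a,b,\nu,\nu'$ with
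$$a^TR_\nu a\le1,\qquad b^TR_{\nu'}b\le1,\qquad \gamma:=a^TAb>\frac1{2n}.$$
Let $U$ be the boundary of a lattice square:
$$U=\{ia+jb:\ i,j\in\mathbb Z,\ \max\{|i|,|j|\}=n\}.$$
Go once around $U$, using the step $\Delta=a$ on the side $j=-n$, the step $b$ on $i=n$, the step $-a$ on $j=n$, and the step $-b$ on $i=-n$. Every step has $\Delta^TAs=-n\gamma$. Assign the steps $\pm a$ to leader $\nu$ and the steps $\pm b$ to leader $\nu'$. The corresponding values of $c$ are at most $\frac12-n\gamma<0$, so $U$ is unstable.

Since $m\ge3$, there is a unit vector $e$ orthogonal to $Ta$ and $Tb$. Put $\chi(u)=\Phi_U(u)+b_0-e\cdot u$. By Lemma 5.2, the game $\Gamma(e\cdot u+\chi(u)_+)$ has no equilibrium for large $b_0$.

It remains to bound the size of $\chi$. This function is the maximum of $\alpha\cdot u-\beta$ over the points
$$(\alpha,\beta)=\big(Ts-e,\ \tfrac12s^TT_0s-b_0\big),\qquad s\in U,$$
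and all these points satisfy $e\cdot\alpha=-1$. On each side of the square, $(\alpha,\beta)$ is an affine function of $(i,i^2)$ or of $(j,j^2)$. So the convex hull of the points from one side is an affine image of $P_n$.

For each side, homogenize the description in Lemma 5.4 with a new variable $\lambda_l$, $l=1,\dots,4$. The two inequalities of $P_1^+$ imply $\lambda_l\ge0$. By boundedness, $\lambda_l=0$ forces the other variables of that side to vanish. Let $C$ be the product of the four cones, let $\lambda=\sum_l\lambda_l$, and let $(a(v),\beta(v))$ be the sum of the four homogenized affine maps. The image of $\{v\in C:\lambda(v)=1\}$ is then the convex hull of all the points $(\alpha,\beta)$. Hence $\chi$ has size $4(2p+4)$ relative to $e$, and Lemma 5.3 gives $\kappa\le8p+16$.

*Step 4: $A\ne0$ and $m=2$.* Only the finiteness of $\kappa$ remains to be shown. Let $U$ consist of the points $T_0^{-1/2}(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ is a multiple of $\pi/n$. For the two neighbors of any $s\in U$, we have $\Delta^TAs=\pm\delta\sin(\pi/n)$ with a fixed $\delta\ne0$, while $\Delta^TR_1\Delta=O(n^{-2})$. Thus $U$ is unstable for large $n$.

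Up to a constant, $\Phi_U$ is the support function of a centrally symmetric polygon. Such a polygon is a sum of segments, so this support function is $\sum_{i=1}^n|w_i\cdot u|$ for some nonzero vectors $w_i$. Choose $e$ orthogonal to none of them, and choose their signs so that $w_i\cdot e<0$. Since $|w_i\cdot u|=(2w_i\cdot u)_+-w_i\cdot u$, Lemmas 5.2 and 5.3 give $\kappa\le n$. □

**Example 5.1.** Let $N=2$, $m=3$ and $D_\nu=I$. Let $\Omega(u_1,u_2,u_3)=(-u_2,u_1,0)$, and for $t\ge0$ put
$$\omega_1=\tfrac12\|z^1\|^2+t\,z^1\cdot\Omega z^2,\qquad \omega_2=\tfrac12\|z^2\|^2+t\,z^2\cdot\Omega z^1 .$$
The mapping $F$ is strongly monotone with modulus $1$ for every $t$, and the game has no exact potential when $t>0$. Here $A=t\Omega/2$ and $R_\nu=(I-t^2\Omega^T\Omega)/4$.

Therefore $\kappa=\infty$ for $t=0$, and $\kappa=1$ for $t>1$. For $0<t<1$, we have $\sigma=2t/(1-t^2)$, so $\kappa$ is of order $\log(1/t)$ as $t\downarrow0$. At $t=10^{-3}$, every follower with at most 8 inequalities admits an equilibrium, while Step 3, with $p=8$, gives a follower with 80 inequalities who does not.

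## 6 The Electricity Market with Nonnegative Dispatch

In the market of [1, Section 5], each firm prices only its own electricity, so the spaces $V_\nu$ are different. Theorem 3.1 suggests that this market is fragile. It does not apply directly, because the bids are bounded and the follower is prescribed. We now show that the constraint $q\ge0$ of [1, Remark 5.2] can indeed destroy the equilibrium. The mechanism is the familiar one of price competition with capacities [19].

Take two identical firms and two nodes. In the notation of [1], let $a^\nu=\zeta_i^\nu=\xi_i^\nu=1$, $\alpha=(1,2)$, $\beta_i=1/2$ and $\varepsilon_i=1/30$.

**Firm $\nu$'s Problem** $(\nu=1,2)$.
$$\underset{\rho^\nu\in[0,1]^2}{\text{minimize}}\quad \tfrac12\|\rho^\nu\|^2-\rho^\nu\cdot q^\nu .$$

**System Operator's Problem.**
$$\begin{aligned}\underset{q}{\text{minimize}}\quad&\sum_{i=1}^2\Big[\tfrac14(q_i^1+q_i^2)^2-\alpha_i(q_i^1+q_i^2)+\tfrac1{60}(q_i^1-q_i^2)^2\Big]+\sum_{\nu=1}^2\rho^\nu\cdot q^\nu\\ \text{subject to}\quad&q_1^\nu+q_2^\nu=1\ \ (\nu=1,2),\qquad q\ge0 .\end{aligned}$$

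**Proposition 6.1.** *This market has no L/F Nash equilibrium, although the equilibrium computed without the constraint $q\ge0$ has $q>0$.*

*Proof.* Put $x_\nu=\rho_2^\nu-\rho_1^\nu\in[-1,1]$ and $w_\nu=q_1^\nu$. The operator minimizes
$$\tfrac12(w_1+w_2)^2+\tfrac1{30}(w_1-w_2)^2-x_1w_1-x_2w_2$$
over $[0,1]^2$. The partial derivatives of this function are $\gamma_\nu=(16w_\nu+14w_{3-\nu})/15-x_\nu$. For given $x_\nu$, the best mean bid of firm $\nu$ is $1/2$, and it is feasible. Up to a constant, the firm's profit is then
$$\pi_\nu=x_\nu(\tfrac12-w_\nu)-\tfrac14x_\nu^2 .$$

The operator's optimality conditions give $w_\nu\le\frac{15}{16}(x_\nu)_+$. Thus $\pi_\nu\le0$ for $x_\nu\le0$, and $\pi_\nu>0$ for small $x_\nu>0$. At an equilibrium, therefore, $x_\nu>0$ and $w_\nu<1/2$. It follows that $\gamma_\nu\ge0$, and so $x_\nu<1$ and $w\ne0$.

Suppose first that $w_1,w_2>0$. Locally $w_\nu=4x_\nu-\frac72x_{3-\nu}$, and the firms' first-order conditions give
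$$x_1=x_2=1/10,\qquad w_1=w_2=1/20,\qquad \pi_1=17/400.$$
This is the equilibrium of the market without $q\ge0$. However, the deviation $x_1=1/5$ leads to $w=(3/16,0)$ and $\pi_1=21/400$.

By symmetry, the only other case is $w_1>0=w_2$. If $\gamma_2>0$, then locally $\pi_2=x_2/2-x_2^2/4$, which is strictly increasing. If $\gamma_2=0$, then $w_1$ has slope $4$ in $x_1$ on the left and slope $15/16$ on the right. The right derivative of $\pi_1$ then exceeds its left derivative, so $x_1$ is not optimal. □

The heuristic of [1] accepts the equality-constrained equilibrium as soon as its dispatch is nonnegative, so it fails on this instance. The following stronger acceptance test is valid. In it, the leaders may have closed convex strategy sets, as in [1], and $y$ stands for all of the follower's variables.

**Proposition 6.2.** *Suppose that (A1) holds and the matrices $D_\nu$ have full row rank. Drop the follower's inequalities, and let $z$ be the resulting equilibrium, with response $y$. Let $y^\nu$ be the response, still without inequalities, when $z^\nu$ alone is doubled. If $y,y^1,\dots,y^N$ satisfy the dropped inequalities, then $z$ is a L/F Nash equilibrium of the original game.*

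*Proof.* Since $y$ is feasible, it is also the true response to $z$. Let $B$ be the Hessian of $\psi$. Suppose that leader $\nu$ makes a feasible change $d$, and let $y+\Delta$ be the true response. The follower's three optimality conditions give
$$(B\Delta-d)\cdot(y^\nu-y-\Delta)\ge0,\qquad \Delta\cdot B(y^\nu-y)=\Delta\cdot z^\nu .$$
Hence $(z^\nu+d)\cdot\Delta\ge d\cdot(y^\nu-y)$. By the convexity of $\omega_\nu$ in $z^\nu$, the leader's cost changes by at least $(F_\nu(z)+y^\nu)\cdot d$. Since $y^\nu=y+Qz^\nu$, this equals $g_\nu(z)\cdot d$ in the notation of (1). It is nonnegative because $z$ is an equilibrium of the equality-constrained game. □

## 7 Conclusions

We have studied how many inequality constraints the existence theorem of Hu and Fukushima can tolerate, for unconstrained leaders satisfying (A1) and (A2). One inequality can destroy the equilibrium unless the leaders agree on the diagonal. When they do agree, a cycle condition of length $2^k$ protects against every follower with $k$ inequalities. For quadratic leaders and $m\ge3$, the resulting logarithmic bound is sharp up to absolute constants.

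Three questions remain open. For $m=2$, we have proved that $\kappa$ is finite in case (c) of Theorem 5.1, but not that it is logarithmic. For $m\ge3$, we do not know the best constant in front of the logarithm. For nonquadratic leaders who interact directly and agree on the diagonal, we have only the lower bound of Theorem 4.1.
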